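\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\arc}{\mathrm{arc}}

\begin{document}

\title{Linear quadratic leader-follower games with a common state cost
for mean-field switching diffusions: a mixture formula and an arcsine law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear quadratic (LQ) game for conditional mean-field diffusions with regime
switching, in which $m$ players share one state cost and commit to open-loop controls in turn.
If the players have the same input matrices and proportional control weights, we prove that
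the equilibrium state is exactly a \emph{convex combination of $2^{m-1}$ single-player optimal
states}. The weights come from an explicit martingale and do not depend on the dynamics,
the horizon, or the Markov chain. For nondegenerate scalar two-player games with uncontrolled
diffusion and an irreducible chain, such a representation holds for all targets if and only
if the relative efficiency of the players is the same in every regime. When all efficiency
shares are small, the weights can be replaced by the \emph{arcsine law}, with a universal
error bound. The arcsine law also holds, in the seminorm given by the state cost, for players
with arbitrary input matrices, provided that each has influence $O(1/m)$ and the order of
play is uniformly random. The error is then $O(m^{-1/2})$, and this rate is sharp.
\end{abstract}

\section{Introduction}

In a leader-follower game the players commit one after another, and each anticipates the
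responses of those who come later. The usual treatment of the stochastic LQ case is due to
Yong \cite{Yong2002}. The follower's adjoint equation is attached to the state, and the
leader's problem is decoupled by an indefinite Riccati equation of twice the original order.
Each further level doubles the order again; see Kang and Shi \cite{KangShi} for three levels.

Conditional mean-field equations describe large populations for which a Markov chain is
a common source of randomness; for their control see \cite{NNY2020,GWW2026}. Lv, Xiong,
and Zhang \cite{LXZ} studied the two-player LQ leader-follower game for these equations.
They expressed the equilibrium through a new pair of Riccati equations, whose solvability
they assumed. Huang et al.\ \cite{HLXZ2026} consider a version with two competing followers.

In both examples of \cite{LXZ}, the players agree on the cost of the state and disagree only
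about who should pay for controlling it. This suggests a question: \emph{can the equilibrium
of such a game be assembled from solutions of ordinary single-player problems?} We answer it
for any number $m$ of levels. Let $x^{s}$ be the optimal state of a planner who chooses all
the controls and whose control costs are divided by $s>0$. Then $x^{1}$ is the Nash
equilibrium state. Let $x^{*}$ be the Stackelberg equilibrium state. All the following
results assume a common state cost.

\begin{itemize}
\item Suppose that the players have a \emph{common instrument}, that is, the same input
matrices and proportional control weights. Then $x^{*}=\EE[x^{\sigma}]$, where $\sigma$
is an explicit random variable with mean one and $2^{m-1}$ values. Every player's control
is explicit as well (Theorem \ref{mixture}). For $m=2$ and uncontrolled diffusion, the new
Riccati equations of \cite{LXZ} are then solved by constant linear combinations of standard
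Riccati solutions (Theorem \ref{riccati}).
\item Regime switching can destroy this structure. For the scalar two-player games of
Assumption (A3), a mixture representation holds for all targets exactly when the ratio of
the players' efficiencies does not depend on the regime (Theorem \ref{converse}).
\item With a common instrument, replacing the law of $\sigma$ by the arcsine law on $(0,2)$
causes an error, relative to the uncontrolled deviation, of at most one quarter of the
largest efficiency share (Theorem \ref{arcsine}).
\item Let the instruments be arbitrary, and let each player have influence $O(1/m)$. Then the
order of play changes the state cost only by a factor $1+O(1/m)$. Under a uniformly random
order, the arcsine law holds in the cost seminorm with error $O(m^{-1/2})$
(Theorem \ref{general}). A central limit theorem for two types of players shows that this
rate is sharp (Theorem \ref{clt}).
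\end{itemize}

The Hilbert space formulation that we use goes back to Simaan and Cruz \cite{SC1973};
see \cite{FHH2024} for stochastic games. For deterministic two-player games, Abou-Kandil
and Bertrand \cite{AB1985,AB1986} found analytical solutions of the coupled Riccati equations.
The closest result known to us is due to Bensoussan, Chen, and Sethi \cite{BCS2015}, who use
proportionality conditions like ours to prove that a two-player stochastic Riccati equation
is solvable. Sequential provision of a public good was studied by Varian \cite{Varian1994},
and long hierarchies with scalar static actions in \cite{Hinnosaar,BPZ2026}. The random
variable $\sigma$ is built from known objects: Muraki's monotone convolution, whose central
limit is the arcsine law \cite{Muraki2001}, and the Markov chains attached to it
\cite{Biane1998,LM2000,FHS2020}. To our knowledge, their connection with Stackelberg
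equilibria is new, as are the results for arbitrary instruments.

Section \ref{formulation} sets up the game. Section \ref{common} treats a common instrument,
and Section \ref{long} treats long hierarchies. Section \ref{conclusion} contains some final
comments. We begin with an example.

\emph{Motivation: the golden ratio in a pension fund}.
In the pension problem of \cite{LXZ}, a company (the leader) and an employee (the follower)
pay into one fund. Suppose that the portfolio depends only on the regime and that the
benchmark contributions cover the benefits. If $u_{k}$ is the contribution in excess of the
benchmark, the fund $x$ and the costs take the form
\begin{equation}\label{pension}
\begin{aligned}
dx&=[A(\alpha)x+u_{1}+u_{2}]dt+C(\alpha)x\,dW,\\
J_{k}&=\frac12E\bigg[\int_{0}^{T}u_{k}^{2}dt
+\big(E[x(T)|\mathcal{F}_{T}^{\alpha}]-\xi_{T}\big)^{2}\bigg],\quad k=1,2.
\end{aligned}
\end{equation}
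Let $\phi=(1+\sqrt5)/2$. Let $(x^{\pm},v^{\pm})$ be the optimal pair of a \emph{single}
contributor whose running cost is $\phi^{\mp2}v^{2}$. With $p=(5+\sqrt5)/10$,
Theorem \ref{mixture} gives
\begin{equation}\label{golden}
x^{*}=px^{+}+(1-p)x^{-},\quad
u_{1}^{*}=(1-p)v^{+}+pv^{-},\quad
u_{2}^{*}=\frac{v^{+}-v^{-}}{\sqrt5},
\end{equation}
for all market coefficients, transition rates, and horizons. The company's control is a
difference, and Example \ref{holiday} shows that regime switching can make it negative
even when the fund falls short of its target.

\section{Problem formulation and preliminaries}\label{formulation}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$. Let $\alpha$ be an independent
Markov chain on a finite set $\mathcal{M}$, with generator $(\lambda_{ij})$ and
$\alpha(0)=i_{0}$. The filtrations generated by $\alpha$ and by $(W,\alpha)$ are
$\mathcal{F}_{t}^{\alpha}$ and $\mathcal{F}_{t}$. We write
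$\mathcal{L}_{\mathcal{F}}^{2}(R^{n})$ for the square-integrable adapted processes, and
$\widehat{z}(t)=E[z(t)|\mathcal{F}_{t}^{\alpha}]$ for such a process $z$. All coefficients
are matrix-valued functions on $\mathcal{M}$, evaluated at the current regime. We put
$\widetilde{A}=A+\widehat{A}$, and similarly for $C,Q,G$.

Player $k\in\{1,\dots,m\}$ chooses
$u_{k}\in\mathcal{U}_{k}=\mathcal{L}_{\mathcal{F}}^{2}(R^{l_{k}})$, and the state solves
\begin{equation}\label{system}
dx=\Big[Ax+\widehat{A}\widehat{x}+\sum_{k=1}^{m}B_{k}u_{k}\Big]dt
+\Big[Cx+\widehat{C}\widehat{x}+\sum_{k=1}^{m}D_{k}u_{k}\Big]dW,\quad x(0)=x_{0}.
\end{equation}
This equation has a unique solution \cite{NNY2020}. By the usual Gronwall argument,
$E\sup_{t}|x(t)|^{2}$ is bounded by a constant times
$|x_{0}|^{2}+\sum_{k}E\int_{0}^{T}|u_{k}|^{2}dt$. Throughout the paper we assume:

(A1) $Q(i),\widehat{Q}(i),G(i),\widehat{G}(i)\geq0$ and $N_{k}(i)>0$ for all $i$ and $k$.

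For a pair $z=(z(\cdot),z_{T})\in\mathcal{L}_{\mathcal{F}}^{2}(R^{n})\times
L^{2}(\mathcal{F}_{T};R^{n})$ and for $u\in\mathcal{U}_{k}$, set
\begin{equation*}
\begin{aligned}
\|z\|^{2}&=E\bigg[\int_{0}^{T}\big(\langle Qz,z\rangle
+\langle\widehat{Q}\widehat{z},\widehat{z}\rangle\big)dt
+\langle Gz_{T},z_{T}\rangle+\langle\widehat{G}\widehat{z}_{T},\widehat{z}_{T}\rangle\bigg],\\
|u|_{k}^{2}&=E\int_{0}^{T}\langle N_{k}u,u\rangle dt.
\end{aligned}
\end{equation*}
A \emph{target} $\xi$ is any such pair, and a state $x$ is identified with $(x(\cdot),x(T))$.
The cost of player $k$ is
\begin{equation*}
J_{k}(u_{1},\dots,u_{m})=\tfrac12\|x-\xi\|^{2}+\tfrac12|u_{k}|_{k}^{2}.
\end{equation*}
State costs that are positive multiples of each other reduce to this form when each $J_{k}$
is divided by a constant.

Player $m$ commits first and player $1$ last. For every choice of $u_{k+1},\dots,u_{m}$,
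player $k$ minimizes $J_{k}$ over $\mathcal{U}_{k}$, taking into account the optimal responses
of players $k-1,\dots,1$. The outcome $(u_{1}^{*},\dots,u_{m}^{*})$, with state $x^{*}$,
is the \emph{open-loop Stackelberg equilibrium}. For $m=2$ and $\xi=0$, this is the game of
\cite{LXZ} with equal state weights.

Let $\mathcal{H}$ be the Hilbert space obtained from the seminorm $\|\cdot\|$ by factoring out
null vectors and completing. Give $\mathcal{U}_{k}$ the norm $|\cdot|_{k}$. By linearity,
\begin{equation*}
x-\xi=h+\sum_{k=1}^{m}L_{k}u_{k}\quad\text{in }\mathcal{H},
\end{equation*}
where $L_{k}:\mathcal{U}_{k}\to\mathcal{H}$ is bounded and $h$ is the deviation of the
uncontrolled state from $\xi$. As $\xi$ varies, $h$ runs through a dense subspace of
$\mathcal{H}$. Put
\begin{equation*}
K_{k}=L_{k}L_{k}^{*}\geq0,\qquad K=K_{1}+\dots+K_{m}.
\end{equation*}
We call $\|K_{k}\|$ the \emph{influence} of player $k$.

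\begin{lemma}\label{quadratic}
Let $L:\mathcal{U}\to\mathcal{H}$ be a bounded operator between Hilbert spaces, and let
$a\in\mathcal{H}$. Then $\|a+Lu\|^{2}+|u|^{2}$ has the unique minimizer $u=-L^{*}z$, where
$z=a+Lu=(I+LL^{*})^{-1}a$. The minimum is $\langle z,a\rangle$.
\end{lemma}
\begin{proof}
The functional is uniformly convex, and its stationarity condition is $u+L^{*}z=0$.
Hence $(I+LL^{*})z=a$, and the minimum is $\|z\|^{2}+\langle LL^{*}z,z\rangle=\langle z,a\rangle$.
\end{proof}

For $s>0$, the \emph{planner's problem} is
\begin{equation*}
V(s)=\min_{u_{1},\dots,u_{m}}\Big\{\|x-\xi\|^{2}+\frac1s\sum_{k=1}^{m}|u_{k}|_{k}^{2}\Big\}.
\end{equation*}
By Lemma \ref{quadratic}, its optimal state, controls, and value satisfy
\begin{equation}\label{planner}
\begin{gathered}
x^{s}-\xi=(I+sK)^{-1}h,\qquad u_{k}^{s}=-sL_{k}^{*}(I+sK)^{-1}h,\\
V(s)=\langle(I+sK)^{-1}h,h\rangle.
\end{gathered}
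\end{equation}
For $s=1$ the stationarity conditions are those of the open-loop Nash equilibrium.

\begin{remark}\label{feedback}
For $\xi=0$, the planner's problem is the follower's problem of \cite[Section 3]{LXZ} with no
leader. Put $B=(B_{1},\dots,B_{m})$, $D=(D_{1},\dots,D_{m})$, and
$N=\mathrm{diag}(N_{1},\dots,N_{m})$. By that reference, the standard Riccati equations
\begin{equation}\label{standard}
\begin{aligned}
\dot{P}^{s}+P^{s}A+A^{\top}P^{s}+C^{\top}P^{s}C+Q
-S_{s}^{\top}\mathcal{N}_{s}^{-1}S_{s}+\sum_{j}\lambda_{ij}P^{s}(t,j)&=0,\\
\dot{\widetilde{P}}{}^{s}+\widetilde{P}^{s}\widetilde{A}+\widetilde{A}^{\top}\widetilde{P}^{s}
+\widetilde{C}^{\top}P^{s}\widetilde{C}+\widetilde{Q}
-\widetilde{S}_{s}^{\top}\mathcal{N}_{s}^{-1}\widetilde{S}_{s}
+\sum_{j}\lambda_{ij}\widetilde{P}^{s}(t,j)&=0,
\end{aligned}
\end{equation}
with terminal values $G$ and $\widetilde{G}$, have unique nonnegative solutions on $[0,T]$. Here
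\begin{equation*}
\mathcal{N}_{s}=s^{-1}N+D^{\top}P^{s}D,\quad
S_{s}=B^{\top}P^{s}+D^{\top}P^{s}C,\quad
\widetilde{S}_{s}=B^{\top}\widetilde{P}^{s}+D^{\top}P^{s}\widetilde{C}.
\end{equation*}
The optimal control is
$u^{s}=-\mathcal{N}_{s}^{-1}[S_{s}(x^{s}-\widehat{x}^{s})+\widetilde{S}_{s}\widehat{x}^{s}]$.
\end{remark}

The next lemma carries out the backward induction at the level of operators.

\begin{lemma}\label{induction}
Let Assumption (A1) hold. Define
\begin{equation*}
R_{0}=I,\quad R_{k}=(I+R_{k-1}K_{k}R_{k-1}^{*})^{-1}R_{k-1},\quad Z_{k}=R_{k}^{*}R_{k}.
\end{equation*}
The game has a unique open-loop Stackelberg equilibrium, and
\begin{equation}\label{equilibrium}
x^{*}-\xi=R_{m}h,\qquad u_{k}^{*}=-L_{k}^{*}R_{k-1}^{*}R_{m}h.
\end{equation}
Each $R_{k}$ is invertible, $\|R_{k}\|\leq1$, and
\begin{align}
R_{k}^{-1}&=R_{k-1}^{-1}+K_{k}R_{k-1}^{*},\label{rec1}\\
R_{k-1}-R_{k}&=R_{k}K_{k}Z_{k-1},\label{rec2}\\
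Z_{k}^{-1}&=Z_{k-1}^{-1}+2K_{k}+K_{k}Z_{k-1}K_{k}.\label{rec3}
\end{align}
\end{lemma}
\begin{proof}
Fix $u_{k+1},\dots,u_{m}$ and put $h_{k}=h+\sum_{j>k}L_{j}u_{j}$. We claim that players
$k,\dots,1$ respond uniquely and produce $x-\xi=R_{k}h_{k}$. This is trivial for $k=0$.
If it holds for $k-1$, then player $k$ minimizes
$\|R_{k-1}h_{k}+R_{k-1}L_{k}u_{k}\|^{2}+|u_{k}|_{k}^{2}$. Lemma \ref{quadratic} gives the claim
for $k$, together with $u_{k}=-L_{k}^{*}R_{k-1}^{*}(x-\xi)$. This proves (\ref{equilibrium}).

Each $R_{k}$ is a product of invertible contractions, and inverting its definition gives
(\ref{rec1}). Multiplying (\ref{rec1}) by $R_{k}$ on the left and by $R_{k-1}$ on the right
gives (\ref{rec2}). Multiplying (\ref{rec1}) on the right by its adjoint gives (\ref{rec3}).
\end{proof}

\section{The problem for players with a common instrument}\label{common}

We say that the players have a common instrument if the following holds:

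(A2) $B_{k}=B_{0}$, $D_{k}=D_{0}$, and $N_{k}=N_{0}/c_{k}$, where $c_{k}>0$ are constants with
$c_{1}+\dots+c_{m}=1$.

The condition on the sum only normalizes $N_{0}$. We call $c_{k}$ the \emph{efficiency share}
of player $k$. Under (A2), all the $L_{k}$ are the same map $L$. Let $|\cdot|_{0}$ be the norm
defined by $N_{0}$, and let $L^{*}$ be the adjoint for this norm. Then $L_{k}^{*}=c_{k}L^{*}$,
$K=LL^{*}$, and $K_{k}=c_{k}K$. The planner's total control
\begin{equation}\label{single}
v^{s}=\sum_{k}u_{k}^{s}=-sL^{*}(I+sK)^{-1}h
\end{equation}
is the optimal control of a single player with input matrices $B_{0},D_{0}$ and weight $N_{0}/s$.

On an auxiliary probability space, with expectation $\EE$, we define a Markov chain
$\zeta_{m},\zeta_{m-1},\dots,\zeta_{0}$ that runs down the hierarchy. Set $\zeta_{m}=0$.
Given $\zeta_{k}$, let $z_{-}<0<z_{+}$ be the solutions of
\begin{equation}\label{chain}
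z-\frac{c_{k}}{z}=\zeta_{k},
\end{equation}
and set $\zeta_{k-1}=z_{\pm}$ with probability $|z_{\pm}|/(z_{+}-z_{-})$. Define
\begin{equation*}
\sigma=\zeta_{0}^{2},\qquad\chi_{k}=\frac{\zeta_{k-1}-\zeta_{k}}{\zeta_{0}},
\qquad\text{so that}\quad\chi_{1}+\dots+\chi_{m}=1.
\end{equation*}
Since $z_{+}+z_{-}=\zeta_{k}$ and $z_{+}z_{-}=-c_{k}$, the chain is a martingale whose steps
have conditional variances $c_{k}$. Thus $\EE[\sigma]=1$. Squaring (\ref{chain}) gives
$\zeta_{k-1}^{2}<\zeta_{k}^{2}+2c_{k}$, so $0<\sigma<2$. The value of $\zeta_{0}$ determines
the whole path, and its law is symmetric. Hence $\sigma$ takes exactly $2^{m-1}$ values.

\begin{lemma}\label{transform}
For $\kappa\geq0$, let $g_{0}(\kappa)=1$ and $g_{k}=g_{k-1}+c_{k}\kappa/g_{k-1}$. Then
\begin{equation*}
\EE\Big[\frac{1}{1+\sigma\kappa}\Big]=\frac{1}{g_{m}(\kappa)},\qquad
\EE\Big[\frac{\sigma\chi_{k}}{1+\sigma\kappa}\Big]=\frac{c_{k}}{g_{k-1}(\kappa)g_{m}(\kappa)}.
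\end{equation*}
\end{lemma}
\begin{proof}
By continuity we may take $\kappa>0$. The imaginary numbers
$w_{k}=\mathrm{i}g_{k}/\sqrt{\kappa}$ satisfy $w_{k}=w_{k-1}-c_{k}/w_{k-1}$.
Put $X_{k}=1/(w_{k}-\zeta_{k})$. By partial fractions,
\begin{equation*}
\EE[X_{k-1}|\zeta_{k}]=\frac{w_{k-1}}{(w_{k-1}-z_{+})(w_{k-1}-z_{-})}
=\frac{w_{k-1}}{w_{k-1}^{2}-\zeta_{k}w_{k-1}-c_{k}}=X_{k}.
\end{equation*}
So $X_{m},\dots,X_{0}$ is a martingale. Moreover,
$(\zeta_{k-1}-\zeta_{k})X_{k-1}=(w_{k-1}-\zeta_{k})X_{k-1}-1$. Given $\zeta_{k}$, this has
conditional expectation $(w_{k-1}-w_{k})X_{k}=c_{k}X_{k}/w_{k-1}$. Therefore
\begin{equation*}
\EE[X_{0}]=\frac{1}{w_{m}}=-\frac{\mathrm{i}\sqrt{\kappa}}{g_{m}},\qquad
\EE[(\zeta_{k-1}-\zeta_{k})X_{0}]=\frac{c_{k}}{w_{k-1}w_{m}}=-\frac{c_{k}\kappa}{g_{k-1}g_{m}}.
\end{equation*}
Now insert $X_{0}=-(\kappa\zeta_{0}+\mathrm{i}\sqrt{\kappa})/(1+\sigma\kappa)$. Take imaginary
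parts in the first identity and real parts in the second.
\end{proof}

\begin{theorem}\label{mixture}
Let Assumptions (A1) and (A2) hold. For every initial state and every target,
\begin{equation*}
x^{*}=\EE[x^{\sigma}],\qquad u_{k}^{*}=\EE[\chi_{k}v^{\sigma}],\quad k=1,\dots,m,
\end{equation*}
as identities between processes. The equilibrium cost of player $m$ is
$\EE[\sigma\chi_{m}V(\sigma)]/(2c_{m})$.
\end{theorem}
\begin{proof}
By (\ref{rec1}) and induction, $R_{k}=g_{k}(K)^{-1}$. From (\ref{equilibrium}),
Lemma \ref{transform}, and the functional calculus for $K$,
\begin{equation*}
u_{k}^{*}=-L^{*}\Big(\frac{c_{k}}{g_{k-1}g_{m}}\Big)(K)h
=-L^{*}\EE\big[\sigma\chi_{k}(I+\sigma K)^{-1}\big]h=\EE[\chi_{k}v^{\sigma}].
\end{equation*}
Summing over $k$ gives $\sum_{k}u_{k}^{*}=\EE[v^{\sigma}]$. The solution of (\ref{system})
is an affine function of the total control, so $x^{*}=\EE[x^{\sigma}]$. Finally,
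Lemma \ref{quadratic} gives $2J_{m}=\langle R_{m}h,R_{m-1}h\rangle$ at the equilibrium.
By Lemma \ref{transform} and (\ref{planner}), this equals $\EE[\sigma\chi_{m}V(\sigma)]/c_{m}$.
\end{proof}

For $m=2$, the values $s_{+}>s_{-}$ of $\sigma$ are the roots of $(s-c_{1})^{2}=c_{2}s$.
In the pension problem, $c_{1}=c_{2}=N_{0}=1/2$. Then $s_{\pm}=\phi^{\pm2}/2$, with
probabilities $p$ and $1-p$. The corresponding values of $(\chi_{1},\chi_{2})$ are
$(\phi^{-2},\phi^{-1})$ and $(\phi^{2},-\phi)$. This proves (\ref{golden}).

\begin{remark}
For $\xi=0$, Theorem \ref{mixture} and Remark \ref{feedback} express each $u_{k}^{*}$ as
a non-anticipating linear feedback of the processes $x^{s},\widehat{x}^{s}$, where $s$ runs
through the values of $\sigma$. This uses only uncoupled copies of the $n\times n$ system
(\ref{standard}). No further solvability or invertibility assumption is needed, even when
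the controls enter the diffusion. Also, $\EE[\sigma]=1$ and Jensen's inequality give
$1/g_{m}\geq1/(1+\kappa)$. Hence $\|x^{*}-\xi\|\geq\|x^{1}-\xi\|$, so under (A2) a hierarchy
never tracks the target better than simultaneous play.
\end{remark}

\begin{remark}
The law of $\zeta_{0}$ is the monotone convolution of the symmetric laws on
$\{\pm\sqrt{c_{m}}\},\dots,\{\pm\sqrt{c_{1}}\}$. The first identity of Lemma \ref{transform}
is the known composition rule for its reciprocal Cauchy transform \cite{FHS2020}. The chain
is a discrete analogue of the Az\'ema martingale \cite{Emery1989}. Theorem \ref{mixture} says
that its increments divide the effort among the players.
\end{remark}

We now turn to the leader's Riccati equations in \cite[Section 4]{LXZ}. Let $m=2$, $\xi=0$,
and $D_{0}=0$, and put
\begin{equation*}
S=B_{0}N_{0}^{-1}B_{0}^{\top},\qquad
\mathsf{E}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
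\mathsf{J}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation*}
The follower's Riccati solutions are $P_{1}=P^{c_{1}}$ and
$\widetilde{P}_{1}=\widetilde{P}^{c_{1}}$. With $\mathbf{A}=I_{2}\otimes(A-c_{1}SP_{1})$ and
$\mathbf{C}=I_{2}\otimes C$, the leader's first equation is
\begin{equation}\label{leader}
\begin{aligned}
&\dot{P}_{2}+P_{2}\mathbf{A}+\mathbf{A}^{\top}P_{2}+\mathbf{C}^{\top}P_{2}\mathbf{C}
+\mathsf{E}\otimes Q-c_{1}P_{2}(\mathsf{J}\otimes S)P_{2}\\
&\quad-c_{2}(P_{2}+\mathsf{J}\otimes P_{1})(\mathsf{E}\otimes S)(P_{2}+\mathsf{J}\otimes P_{1})
+\sum_{j}\lambda_{ij}P_{2}(t,j)=0,
\end{aligned}
\end{equation}
with $P_{2}(T)=\mathsf{E}\otimes G$. The second equation is obtained by putting tildes on
$A,C,Q,G,P_{1},P_{2}$, except on the middle factor of $\mathbf{C}^{\top}P_{2}\mathbf{C}$.

\begin{theorem}\label{riccati}
Let Assumptions (A1) and (A2) hold with $m=2$ and $D_{0}=0$, and set
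\begin{equation*}
\mathsf{E}_{\pm}=\frac{\pm1}{s_{+}-s_{-}}
\begin{pmatrix}s_{\pm}&s_{\pm}-c_{1}\\s_{\pm}-c_{1}&c_{2}\end{pmatrix}.
\end{equation*}
The leader's two Riccati equations have unique solutions on $[0,T]$, given by
\begin{equation*}
\begin{aligned}
P_{2}&=\mathsf{E}_{+}\otimes P^{s_{+}}+\mathsf{E}_{-}\otimes P^{s_{-}}-\mathsf{J}\otimes P^{c_{1}},\\
\widetilde{P}_{2}&=\mathsf{E}_{+}\otimes\widetilde{P}^{s_{+}}
+\mathsf{E}_{-}\otimes\widetilde{P}^{s_{-}}-\mathsf{J}\otimes\widetilde{P}^{c_{1}}.
\end{aligned}
\end{equation*}
\end{theorem}
\begin{proof}
The quadratic term in the first equation of (\ref{standard}) is now $-sP^{s}SP^{s}$. Put
$\mathbf{P}=P_{2}+\mathsf{J}\otimes P_{1}$ and $\mathsf{T}=c_{2}\mathsf{E}+c_{1}\mathsf{J}$.
Adding the equation for $\mathsf{J}\otimes P_{1}$ to (\ref{leader}) gives the equivalent equation
\begin{equation}\label{shifted}
\begin{aligned}
&\dot{\mathbf{P}}+\mathbf{P}(I_{2}\otimes A)+(I_{2}\otimes A)^{\top}\mathbf{P}
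+\mathbf{C}^{\top}\mathbf{P}\mathbf{C}+(\mathsf{E}+\mathsf{J})\otimes Q\\
&\quad-\mathbf{P}(\mathsf{T}\otimes S)\mathbf{P}+\sum_{j}\lambda_{ij}\mathbf{P}(t,j)=0,
\qquad\mathbf{P}(T)=(\mathsf{E}+\mathsf{J})\otimes G.
\end{aligned}
\end{equation}
Let $a_{\pm}=(s_{\pm},s_{\pm}-c_{1})^{\top}$, so that
$\mathsf{E}_{\pm}=\pm a_{\pm}a_{\pm}^{\top}/(s_{\pm}(s_{+}-s_{-}))$. From
$s_{+}+s_{-}=2c_{1}+c_{2}$ and $s_{+}s_{-}=c_{1}^{2}$, we obtain $a_{+}^{\top}\mathsf{T}a_{-}=0$
and $a_{\pm}^{\top}\mathsf{T}a_{\pm}=\pm s_{\pm}^{2}(s_{+}-s_{-})$. Consequently,
\begin{equation*}
\mathsf{E}_{+}+\mathsf{E}_{-}=\mathsf{E}+\mathsf{J},\qquad
\mathsf{E}_{\pm}\mathsf{T}\mathsf{E}_{\mp}=0,\qquad
\mathsf{E}_{\pm}\mathsf{T}\mathsf{E}_{\pm}=s_{\pm}\mathsf{E}_{\pm}.
\end{equation*}
Thus $\mathsf{E}_{+}\otimes P^{s_{+}}+\mathsf{E}_{-}\otimes P^{s_{-}}$ solves (\ref{shifted}).
The same computation, with the second equation of (\ref{standard}), applies to
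$\widetilde{P}_{2}$. Uniqueness holds because the equations are locally Lipschitz.
\end{proof}

Is a common instrument necessary? We settle this for scalar games under the following assumption:

(A3) $m=2$, $n=l_{1}=l_{2}=1$, $D_{1}=D_{2}=0$, the chain $\alpha$ is irreducible, and
$B_{1}(i)B_{2}(i)\neq0$ and $\widetilde{G}(i)>0$ for all $i$.

The \emph{efficiency} of player $k$ in regime $i$ is $b_{k}(i)=B_{k}(i)^{2}/N_{k}(i)$.

\begin{theorem}\label{converse}
Let Assumptions (A1) and (A3) hold. The following are equivalent.

(i) The ratio $\rho(i)=b_{2}(i)/b_{1}(i)$ does not depend on $i$.

(ii) There is a signed measure $\nu$ of total mass one, with compact support in $(0,\infty)$,
such that $\|x^{*}-\int x^{s}\nu(ds)\|=0$ for every target.

(iii) $K_{1}K_{2}=K_{2}K_{1}$.
\end{theorem}
\begin{proof}
Assume (i), and use $B_{k}(\alpha)u_{k}$ as the control of player $k$. This changes neither
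$x^{*}$ nor $x^{s}$, and (A2) now holds with $B_{0}=1$ and $N_{0}=1/(b_{1}+b_{2})$. So (ii)
follows from Theorem \ref{mixture}.

Assume (ii). By density, $R_{2}=\int(I+sK)^{-1}\nu(ds)$, which is self-adjoint. By (\ref{rec1}),
$R_{2}^{-1}=I+K_{1}+K_{2}(I+K_{1})^{-1}$. Hence $K_{2}$ commutes with $(I+K_{1})^{-1}$,
and (iii) follows.

Assume (iii). For $f\in\mathcal{L}_{\mathcal{F}}^{2}(R)$, let $\mathbb{L}f$ be the solution
of (\ref{system}) with $x_{0}=0$ and with $f$ in place of $\sum_{k}B_{k}u_{k}$. Then
$K_{k}=\mathbb{L}\,b_{k}(\alpha)\,\mathbb{L}^{*}$, where the adjoint refers to the unweighted
inner product on $\mathcal{L}_{\mathcal{F}}^{2}(R)$. Put $y(t)=\exp(-\int_{0}^{t}\widetilde{A}dr)$.
For $x=\mathbb{L}f$, conditioning on the chain (see \cite[Lemma 2.4]{LXZ}) gives
\begin{equation}\label{mean}
y(t)\widehat{x}(t)=\int_{0}^{t}y(r)\widehat{f}(r)dr.
\end{equation}
For a square-integrable $\mathcal{F}^{\alpha}$-martingale $M$, let
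$\eta_{M}=(0,y(T)M(T)/\widetilde{G})\in\mathcal{H}$. By (\ref{mean}),
\begin{equation*}
\langle\eta_{M},\mathbb{L}f\rangle=E[M(T)y(T)\widehat{x}(T)]=E\int_{0}^{T}yMf\,dt,
\quad\text{so}\quad\mathbb{L}^{*}\eta_{M}=yM.
\end{equation*}

Next, let $f,f'$ be $\mathcal{F}^{\alpha}$-adapted, and put $x=\mathbb{L}f$, $x'=\mathbb{L}f'$.
Given $\mathcal{F}_{T}^{\alpha}$, the covariance $\Sigma(t)$ of $x(t)$ and $x'(t)$ solves
$\dot{\Sigma}=(2A+C^{2})\Sigma+\widetilde{C}^{2}\widehat{x}\widehat{x}'$ with $\Sigma(0)=0$.
Therefore
\begin{equation*}
\begin{aligned}
\langle x,x'\rangle
&=E\bigg[\int_{0}^{T}(Q\Sigma+\widetilde{Q}\widehat{x}\widehat{x}')dt
+G\Sigma(T)+\widetilde{G}\widehat{x}(T)\widehat{x}'(T)\bigg]\\
&=E\bigg[\int_{0}^{T}q\,\widehat{x}\widehat{x}'dt+\widetilde{G}\widehat{x}(T)\widehat{x}'(T)\bigg],
\end{aligned}
\end{equation*}
where $q\geq0$ is bounded, $\mathcal{F}_{T}^{\alpha}$-measurable, and independent of the choice
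of $f,f'$. By (iii), $\langle K_{1}\eta_{1},K_{2}\eta_{M}\rangle
=\langle K_{2}\eta_{1},K_{1}\eta_{M}\rangle$, where $\eta_{1}$ corresponds to the constant
martingale $1$. Using (\ref{mean}), we can write this as
\begin{equation}\label{area}
E\int_{0}^{T}\!\!\int_{0}^{T}\Phi(r,t)\big[\rho(\alpha(t))-\rho(\alpha(r))\big]M(t)\,dr\,dt=0,
\end{equation}
where
\begin{equation*}
\Phi(r,t)=b_{1}(\alpha(r))b_{1}(\alpha(t))y(r)^{2}y(t)^{2}
\bigg[\int_{r\vee t}^{T}\frac{q(\theta)}{y(\theta)^{2}}d\theta
+\frac{\widetilde{G}}{y(T)^{2}}\bigg].
\end{equation*}
The kernel $\Phi$ lies between two positive constants.

Suppose that $\rho$ is not constant. By irreducibility, there is a path of positive-rate
transitions from $i_{0}$ along which $\rho$ changes. Let $i\to j$ be the first step at which
it does. We treat the case $\rho(j)>\rho(i_{0})$; the other case only reverses a sign. Let
\begin{equation*}
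\Omega_{\delta}=\{\rho(\alpha(r))=\rho(i_{0})\text{ for all }r\leq T-\delta,\ \alpha(T-\delta)=i\}.
\end{equation*}
Its probability has a positive limit as $\delta\downarrow0$. Let $M_{ij}(t)$ be the number of
jumps $i\to j$ up to time $t$, minus $\lambda_{ij}\int_{0}^{t}1_{\{\alpha(r)=i\}}dr$. Take
\begin{equation*}
M(t)=1_{\Omega_{\delta}}\big[M_{ij}(t)-M_{ij}(t\wedge(T-\delta))\big].
\end{equation*}
We split the expectation in (\ref{area}) according to the number $n_{\delta}$ of jumps in
$(T-\delta,T]$.
\begin{itemize}
\item If $n_{\delta}=0$, the integrand vanishes.
\item If $n_{\delta}\geq2$, the double integral is $O(\delta n_{\delta})$. Since
$E[n_{\delta}1_{\{n_{\delta}\geq2\}}]=O(\delta^{2})$, the contribution is $O(\delta^{3})$.
\item If there is one jump and it does not lead to $j$, then $M=O(\delta)$. This event has
probability $O(\delta)$, so the contribution is again $O(\delta^{3})$.
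\item If there is one jump, to $j$ at time $\tau$, then $M(t)=1_{\{t\geq\tau\}}+O(\delta)$ on
$\Omega_{\delta}$. The double integral is at least $c\tau(T-\tau)-O(\delta^{2})$ with $c>0$.
The density of $\tau$ on this event is bounded below, so the contribution is at least
$c'\delta^{2}-O(\delta^{3})$ with $c'>0$.
\end{itemize}
For small $\delta$, the total is positive. This contradicts (\ref{area}) and proves (i).
\end{proof}

In the numerical example of \cite[Section 4]{LXZ}, $\rho(1)=1/4$ and $\rho(2)=1$. Thus the
two examples of that paper lie on opposite sides of Theorem \ref{converse}.

\section{The problem for a long hierarchy}\label{long}

Let $\mu(ds)=ds/(\pi\sqrt{s(2-s)})$ be the arcsine law on $(0,2)$, and define
\begin{equation*}
x^{\arc}=\int_{0}^{2}x^{s}\mu(ds).
\end{equation*}
The substitution $s=1+\cos\theta$ gives $\int(1+s\kappa)^{-1}\mu(ds)=(1+2\kappa)^{-1/2}$.
By (\ref{planner}),
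\begin{equation}\label{arc}
x^{\arc}-\xi=(I+2K)^{-1/2}h.
\end{equation}
We first keep (A2), and write $v^{*}=\sum_{k}u_{k}^{*}$ and $v^{\arc}=\int v^{s}\mu(ds)$.

\begin{theorem}\label{arcsine}
Let Assumptions (A1) and (A2) hold, and let $\bar{c}=\max_{k}c_{k}$. Then
\begin{equation*}
\Big(\|x^{*}-x^{\arc}\|^{2}+|v^{*}-v^{\arc}|_{0}^{2}\Big)^{1/2}\leq\frac{\bar{c}}{4}\|h\|,
\end{equation*}
and
\begin{equation*}
\|x^{*}-x^{\arc}\|\geq\frac12\Big(\sum_{k}c_{k}^{2}\Big)\|K^{2}(I+K)^{-5}h\|.
\end{equation*}
In particular, if $c_{k}=1/m$ and the other data are fixed with $Kh\neq0$, the error has exact
order $1/m$.
\end{theorem}
\begin{proof}
Write $g=g_{m}(\kappa)$ and $\gamma=\sqrt{1+2\kappa}$. Squaring the recursion for $g_{k}$ and
summing, we get
\begin{equation*}
g^{2}-\gamma^{2}=\sum_{k}\Big(\frac{c_{k}\kappa}{g_{k-1}}\Big)^{2},\qquad\text{while}\quad
g-1=\sum_{k}\frac{c_{k}\kappa}{g_{k-1}}.
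\end{equation*}
Since $1\leq g_{k-1}\leq g\leq1+\kappa$, it follows that
$\kappa^{2}(1+\kappa)^{-2}\sum_{k}c_{k}^{2}\leq g^{2}-\gamma^{2}\leq\bar{c}\kappa g$.
Hence the function
\begin{equation*}
\psi(\kappa)=\frac1\gamma-\frac1g=\frac{g^{2}-\gamma^{2}}{g\gamma(g+\gamma)}
\quad\text{satisfies}\quad
\frac{\kappa^{2}\sum_{k}c_{k}^{2}}{2(1+\kappa)^{5}}\leq\psi(\kappa)
\leq\frac{\bar{c}\kappa}{2(1+2\kappa)}.
\end{equation*}
We have $x^{\arc}-x^{*}=\psi(K)h$, which gives the lower bound. By (\ref{single}) and the
identity $s/(1+s\kappa)=\kappa^{-1}[1-(1+s\kappa)^{-1}]$, we also have
$v^{\arc}-v^{*}=L^{*}(\psi/\kappa)(K)h$. So the sum of the two squared errors is
$\langle(\psi^{2}+\psi^{2}/\kappa)(K)h,h\rangle$. Finally,
\begin{equation*}
\psi^{2}\Big(1+\frac1\kappa\Big)\leq\frac{\bar{c}^{2}\kappa(1+\kappa)}{4(1+2\kappa)^{2}}
\leq\frac{\bar{c}^{2}}{16}.\qedhere
\end{equation*}
\end{proof}

We now drop (A2). The matrices $B_{k},D_{k},N_{k}$ may depend on the player and on the regime
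in any way. The $K_{k}$ need not commute, and an exact mixture formula can fail, as
Theorem \ref{converse} shows. It is recovered in the limit. Put
\begin{equation*}
\varepsilon=\max_{k}\|K_{k}\|,\qquad\Lambda=m\varepsilon.
\end{equation*}
For example, $\Lambda$ stays bounded as $m\to\infty$ if the $B_{k},D_{k}$ are uniformly bounded,
$N_{k}\geq mI$, and the other data are fixed. A \emph{random order} is a uniform permutation of
the players. It is drawn independently of $(W,\alpha)$ and announced before the game.
Expectation over it is again written $\EE$.

\begin{theorem}\label{general}
Let Assumption (A1) hold, and let $m\geq2$.

(i) For every order of play,
\begin{equation*}
\frac{V(2)}{1+\varepsilon/2}\leq V(2+\varepsilon)\leq\|x^{*}-\xi\|^{2}
\leq V(2)=\|x^{\arc}-\xi\|^{2}.
\end{equation*}

(ii) For a random order,
\begin{equation*}
\big(\EE\|x^{*}-x^{\arc}\|^{2}\big)^{1/2}
\leq\frac{\Lambda^{2}}{2}\Big(\frac{1}{\sqrt{m}}+\frac{1+\Lambda}{m}\Big)\|h\|.
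\end{equation*}
\end{theorem}
\begin{proof}
Label the players by their positions in the hierarchy. Define
\begin{equation*}
\begin{gathered}
\Gamma(\theta)=(I+2\theta K)^{-1/2},\qquad\Gamma_{j}=\Gamma(j/m),\\
F_{j}=\sum_{k\leq j}\Big(K_{k}-\frac{K}{m}\Big),\qquad Y_{j}=\sum_{k\leq j}K_{k}Z_{k-1}K_{k}.
\end{gathered}
\end{equation*}
Then $F_{0}=F_{m}=0$ and $\|Y_{j}\|\leq j\varepsilon^{2}$. By (\ref{rec3}),
\begin{equation}\label{Z}
Z_{j}^{-1}=\Gamma_{j}^{-2}+2F_{j}+Y_{j}.
\end{equation}
Since $0\leq Y_{m}\leq\sum_{k}K_{k}^{2}\leq\varepsilon K$, we have
\begin{equation*}
I+2K\leq Z_{m}^{-1}\leq I+(2+\varepsilon)K\leq(1+\varepsilon/2)(I+2K).
\end{equation*}
Inversion reverses these inequalities, and $\|x^{*}-\xi\|^{2}=\langle Z_{m}h,h\rangle$.
Together with (\ref{planner}) and (\ref{arc}), this proves (i).

For (ii), we compare $R_{j}$ with $\Gamma_{j}$. Note that $\|K\|/m\leq\varepsilon$.
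Taylor's formula for the square root gives
\begin{equation*}
\Gamma_{j}^{-1}-\Gamma_{j-1}^{-1}=\frac{K}{m}\Gamma_{j-1}-H_{j},\qquad
\|H_{j}\|\leq\frac{\varepsilon^{2}}{2}.
\end{equation*}
By (\ref{Z}), $\Gamma_{j-1}^{-1}=(Z_{j-1}^{-1}-2F_{j-1}-Y_{j-1})\Gamma_{j-1}$. By (\ref{rec2}),
$(R_{j-1}-R_{j})Z_{j-1}^{-1}=R_{j}K_{j}$. Therefore
\begin{equation*}
\begin{aligned}
&R_{j}\Gamma_{j}^{-1}-R_{j-1}\Gamma_{j-1}^{-1}
=R_{j}(\Gamma_{j}^{-1}-\Gamma_{j-1}^{-1})-(R_{j-1}-R_{j})\Gamma_{j-1}^{-1}\\
&\quad=-R_{j}(F_{j}-F_{j-1})\Gamma_{j-1}
+(R_{j-1}-R_{j})(2F_{j-1}+Y_{j-1})\Gamma_{j-1}-R_{j}H_{j}.
\end{aligned}
\end{equation*}
Sum over $j=1,\dots,l$, and apply summation by parts to the first term. This yields
\begin{equation}\label{key}
\begin{aligned}
R_{l}\Gamma_{l}^{-1}-I={}&\sum_{j=1}^{l-1}\Big[(R_{j}-R_{j+1})F_{j}\Gamma_{j}
-R_{j}F_{j}(\Gamma_{j-1}-\Gamma_{j})\Big]\\
&-R_{l}F_{l}\Gamma_{l-1}+\Theta_{l},
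\end{aligned}
\end{equation}
where $\Theta_{l}=\sum_{j=1}^{l-1}(R_{j}-R_{j+1})Y_{j}\Gamma_{j}-\sum_{j=1}^{l}R_{j}H_{j}$.
The operators $R_{j}$ and $\Gamma_{j}$ are contractions. Also,
$\|R_{j}-R_{j+1}\|\leq\varepsilon$ by (\ref{rec2}), and
$\|\Gamma_{j-1}-\Gamma_{j}\|\leq\varepsilon$. Hence
\begin{equation}\label{remainder}
\|\Theta_{l}\|\leq\frac{m^{2}\varepsilon^{3}}{2}+\frac{m\varepsilon^{2}}{2}
=\frac{\Lambda^{2}(1+\Lambda)}{2m}.
\end{equation}

Let $z\in\mathcal{H}$ not depend on the order. The variance formula for sampling without
replacement gives
\begin{equation*}
\EE\|F_{j}z\|^{2}=\frac{j(m-j)}{m-1}\cdot\frac1m\sum_{k}\Big\|K_{k}z-\frac{K}{m}z\Big\|^{2}
\leq\frac{m^{2}}{4(m-1)}\cdot\frac{\varepsilon^{2}}{4}\|z\|^{2}.
\end{equation*}
Here we used that the mean square deviation from the mean is at most that from
$\varepsilon z/2$, and that $\|K_{k}-\varepsilon I/2\|\leq\varepsilon/2$.

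By (\ref{arc}), $x^{*}-x^{\arc}=(R_{m}\Gamma_{m}^{-1}-I)\Gamma_{m}h$. Use (\ref{key}) with
$l=m$. Each $F_{j}$ then acts on the vectors $\Gamma_{j}\Gamma_{m}h$ and
$(\Gamma_{j-1}-\Gamma_{j})\Gamma_{m}h$, which do not depend on the order. By Minkowski's
inequality, the root mean square contribution of the sum is at most
\begin{equation*}
(m-1)\cdot2\varepsilon\cdot\frac{\Lambda}{4\sqrt{m-1}}\|h\|
\leq\frac{\Lambda^{2}}{2\sqrt{m}}\|h\|.
\end{equation*}
Together with (\ref{remainder}), this proves (ii).
\end{proof}

To see that the rate $m^{-1/2}$ is sharp, take any two-player game satisfying (A1), and denote
its two operators by $K'$ and $K''$. For even $m$, replace each player $k$ by $m/2$ copies with
the same $B_{k},D_{k}$ and with control weight $(m/2)N_{k}$. The copies have operators $2K'/m$
and $2K''/m$. The operator $K=K'+K''$ and the states $x^{s}$ and $x^{\arc}$ do not depend on $m$.

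\begin{theorem}\label{clt}
Let these $m$ players move in a random order. As $m\to\infty$ through even integers,
$\sqrt{m}(x^{*}-x^{\arc})$ converges in law in $\mathcal{H}$ to the Gaussian vector
\begin{equation*}
\Xi=2\int_{0}^{1}\beta(\theta)\,\Gamma(\theta)^{3}(K''K'-K'K'')\Gamma(\theta)^{3}\Gamma(1)h\,d\theta,
\end{equation*}
where $\beta$ is a standard Brownian bridge. This limit vanishes for all targets if and only if
$K'K''=K''K'$.

Suppose also that the two-player game satisfies (A3). If $\rho$ is constant, then
$\|x^{*}-x^{\arc}\|\leq\|h\|/(2m)$ for every order. Otherwise, there is a target for which
$(\EE\|x^{*}-x^{\arc}\|^{2})^{1/2}$ has exact order $m^{-1/2}$.
\end{theorem}
\begin{proof}
Put $\Delta=K'-K''$. Then $F_{j}=f_{j}\Delta$, where $(mf_{j})_{j\leq m}$ is a simple random walk
conditioned to end at zero. The linear interpolation of $j/m\mapsto\sqrt{m}f_{j}$ converges in
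law to $\beta$ in $C[0,1]$; see \cite[Section 24]{Billingsley}. Let $\bar{f}=\max_{j}|f_{j}|$.
Below, $O(\cdot)$ refers to the operator norm, with constants depending only on $\|K'\|$ and
$\|K''\|$.

By (\ref{key}) and (\ref{remainder}), $R_{j}=\Gamma_{j}+O(\bar{f}+1/m)$ for all $j$. Using
(\ref{rec2}) and Taylor's formula, we get
\begin{equation*}
\begin{aligned}
R_{j}-R_{j+1}&=\Gamma_{j}\Big[\frac{K}{m}+(f_{j+1}-f_{j})\Delta\Big]\Gamma_{j}^{2}
+O\Big(\frac{\bar{f}}{m}+\frac{1}{m^{2}}\Big),\\
\Gamma_{j-1}-\Gamma_{j}&=\frac{K}{m}\Gamma_{j}^{3}+O\Big(\frac{1}{m^{2}}\Big).
\end{aligned}
\end{equation*}
Insert these into (\ref{key}) with $l=m$, and put
$U_{j}=\Gamma_{j}\Delta\Gamma_{j}^{2}\Delta\Gamma_{j}$. Then
\begin{equation*}
\begin{aligned}
R_{m}\Gamma_{m}^{-1}-I={}&\frac1m\sum_{j=1}^{m-1}f_{j}\Gamma_{j}
(K\Gamma_{j}^{2}\Delta-\Delta K\Gamma_{j}^{2})\Gamma_{j}\\
&+\sum_{j=1}^{m-1}(f_{j+1}-f_{j})f_{j}U_{j}+O\Big(\bar{f}^{2}+\frac1m\Big).
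\end{aligned}
\end{equation*}
We have $2(f_{j+1}-f_{j})f_{j}=f_{j+1}^{2}-f_{j}^{2}-m^{-2}$ and $U_{j+1}-U_{j}=O(1/m)$.
Summation by parts shows that the second sum is also $O(\bar{f}^{2}+1/m)$. In the first sum,
$\Gamma_{j}^{-2}=I+2jK/m$ implies
\begin{equation*}
K\Gamma_{j}^{2}\Delta-\Delta K\Gamma_{j}^{2}=\Gamma_{j}^{2}(K\Delta-\Delta K)\Gamma_{j}^{2}
=2\Gamma_{j}^{2}(K''K'-K'K'')\Gamma_{j}^{2}.
\end{equation*}
Apply the expansion to $\sqrt{m}\,\Gamma(1)h$. Since $\sqrt{m}(\bar{f}^{2}+1/m)\to0$ in
probability, the convergence to $\Xi$ follows.

The covariance operator of $\beta$ is injective on $L^{2}(0,1)$. So $\Xi=0$ almost surely only
if the continuous function multiplying $\beta$ vanishes identically. At $\theta=0$, this gives
$(K''K'-K'K'')\Gamma(1)h=0$. If this holds for all targets, then $K'$ and $K''$ commute, because
the vectors $\Gamma(1)h$ are dense. The converse is clear.

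Now assume (A3). If $\rho$ is constant, rescale the controls as in the proof of
Theorem \ref{converse}. Then Theorem \ref{arcsine} applies with $\bar{c}\leq2/m$. If $\rho$ is
not constant, Theorem \ref{converse} provides a target with $\EE\|\Xi\|^{2}>0$. Convergence
in law then gives $\liminf m\,\EE\|x^{*}-x^{\arc}\|^{2}>0$. The matching upper bound is
Theorem \ref{general}(ii).
\end{proof}

We finish by returning to the pension fund.

\begin{example}\label{holiday}
Consider (\ref{pension}) with a constant $\xi_{T}$, and put $\omega_{\pm}=\phi^{\pm2}$. If $A$
does not depend on the regime, then
\begin{equation*}
v^{\pm}(t)=\frac{\omega_{\pm}e^{A(T-t)}(\xi_{T}-e^{AT}x_{0})}
{1+\omega_{\pm}\int_{0}^{T}e^{2Ar}dr}.
\end{equation*}
By (\ref{golden}), both $u_{1}^{*}$ and $u_{2}^{*}$ then have the sign of the final deficit
$\xi_{T}-\widehat{x}^{*}(T)$.

This can fail under switching. Take $T=1$, $x_{0}=0$, $\xi_{T}=1$, $\mathcal{M}=\{1,2\}$,
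$i_{0}=1$, $A(1)=0$, $A(2)=2$, and $\lambda_{12}=\lambda_{21}=\lambda$. Completing the square
gives $v^{\pm}=\omega_{\pm}(q^{\pm}-P^{\pm}\widehat{x}^{\pm})$, where
\begin{equation*}
\begin{aligned}
\dot{P}^{\pm}+2AP^{\pm}-\omega_{\pm}(P^{\pm})^{2}+\sum_{j}\lambda_{ij}P^{\pm}(t,j)&=0,\\
\dot{q}^{\pm}+(A-\omega_{\pm}P^{\pm})q^{\pm}+\sum_{j}\lambda_{ij}q^{\pm}(t,j)&=0,
\end{aligned}
\end{equation*}
and $P^{\pm}(1,i)=q^{\pm}(1,i)=1$. As $\lambda\downarrow0$, these feedback laws converge
uniformly to those of the frozen regimes. Follow the path with a single jump at time $1/2$.
In the limit, $\widehat{x}^{\pm}(1/2)=\omega_{\pm}/(2+2\omega_{\pm})$, and for $t>1/2$,
\begin{equation*}
v^{\pm}(t)=\omega_{\pm}e^{2(1-t)}\,\frac{1-e\,\widehat{x}^{\pm}(1/2)}{1+\omega_{\pm}(e^{2}-1)/4}.
\end{equation*}
Thus $v^{+}(1)\approx0.0083$ and $v^{-}(1)\approx0.1481$. By (\ref{golden}), for $t>1/2$,
\begin{equation*}
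u_{1}^{*}(t)\approx0.109\,e^{2(1-t)},\qquad u_{2}^{*}(t)\approx-0.063\,e^{2(1-t)},\qquad
1-\widehat{x}^{*}(1)\approx0.109.
\end{equation*}
By continuity, these signs persist for small $\lambda>0$ and for a single jump near time $1/2$.
This is an event of positive probability. On it, the company pays less than its benchmark at all
times after the upturn, although the employee pays more than his and the conditional mean of the
fund ends below the target.
\end{example}

\section{Concluding remarks}\label{conclusion}

With a common state cost and a common instrument, the equilibrium state of a hierarchy is the
average state of a single planner whose efficiency is random. The mean efficiency is that of the
Nash game, and its law depends only on the ordered efficiency shares. Differences between the
players that vary with the regime can destroy the exact formula. The arcsine limit survives for
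many players of influence $O(1/m)$ in random order, but the rate can drop from $m^{-1}$ to
$m^{-1/2}$.

Two restrictions remain. We have not treated non-proportional state costs, so
Theorem \ref{riccati} covers only part of the solvability question raised in \cite{LXZ}.
Also, Theorem \ref{converse} is scalar. In higher dimensions, its proof still shows that
$K_{1}K_{2}=K_{2}K_{1}$ is necessary for a mixture formula valid for all targets. It would be
useful to express this condition in terms of the coefficients.

\end{document}
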